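\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\epsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\title{Learning from Sums: The Price of Secure Aggregation\\
in Byzantine Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under secure aggregation, a server sees only sums of at least $k$ norm-checked
messages. We determine what this costs in non-convex stochastic optimization
when a fraction $\delta<1/2$ of the $n$ workers is Byzantine. The answer depends
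on whether the summed cohorts are chosen before or after the workers upload. If
they are announced before, the $n$ workers are worth exactly $\Theta(1/\delta)$
honest ones, with or without variance reduction, unless the server opens
$e^{\Omega(\delta k)}$ sums. This lower bound allows arbitrary messages, memory
and use of identities, and centered clipping matches it. If the cohorts are
drawn after the uploads, we recover the full $n$-fold speedup of attack-free
SGD, up to a lower order term. The server achieves this although each
stochastic gradient reaches it at most once, inside a sum which may contain a
constant fraction of all workers.
\end{abstract}

\section{Introduction}
\begin{quotation}
\emph{``Where does a wise man hide a leaf?'' \dots\ ``In the forest.''}
\quad --~G.~K.~Chesterton.
\end{quotation}
Federated learning has to protect the workers from the server, and the server
from the workers. The usual tool for the first task is secure aggregation
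\cite{bonawitz}, which reveals only the sum of many updates. The second task,
Byzantine robustness, seems to require looking at updates one by one.
Reconciling the two is a long-standing concern of the field \cite{kairouz}.

Karimireddy, He and Jaggi \cite{khj} made the tension sharp. They proved that
a robust method must use the history of individual workers. They also proposed
to keep this history at the workers, as momentum, and to aggregate by centered
clipping, which needs only a sum of bounded vectors. To reach
$\norm{\nabla f}^2\le\e$, their leading term is
\begin{equation}\label{eq:khj}
 \Big(\frac1n+\delta\Big)\frac{L\Delta\sigma^2}{\e^2}\quad\text{rounds.}
\end{equation}
With $10\%$ attackers, this bound is about the same for a million workers as for
ten. The authors regarded the $\delta$ term as unavoidable, by analogy with
robust mean estimation. That analogy accounts for a single gradient estimate,
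or $\delta\sigma^2/\e$ rounds. It leaves open whether a server which sees only
sums must pay again at every step, or can gradually learn whom to trust.

We show that both outcomes occur, and that the order of two events in the
protocol decides between them. If the workers know the cohorts when they upload,
the attackers can control every sum while remaining unidentifiable, and
\eqref{eq:khj} is optimal. If the cohorts are drawn afterwards, $\delta$
disappears from the leading term.

\paragraph{Contributions.}
\begin{itemize}
\item We prove that \eqref{eq:khj} is a lower bound for every protocol with
announced cohorts which opens fewer than $e^{\Omega(\delta k)}$ sums. We also
prove the corresponding bound for variance reduced methods
(Theorem~\ref{thm:lower}).
\item We match both bounds with one step of centered clipping per iteration, for
any $\delta<1/2$. With variance reduction, this improves the rate of \cite{khj}
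by a factor $\sqrt\delta$ (Theorem~\ref{thm:upper}).
\item We give a protocol with cohorts drawn after the upload whose leading term
is that of SGD with $n$ honest workers. It uses no trusted data, and assumes
only bounded variance of the noise (Theorem~\ref{thm:sealed}).
\end{itemize}

\paragraph{Setup.} We use the optimization problem of \cite{khj} and add a
model of communication.

\begin{definition}[$\delta$-robust non-convex optimization]\label{def:problem}
The function $f:\R^d\to\R$ is $L$-smooth and $f(0)-\inf f\le\Delta$.
\begin{itemize}
\item In each round, each of $n$ workers picks up to two points, draws a fresh
independent sample $z$, and evaluates $g(\cdot,z)$ at these points. We have
$\E g(x,z)=\nabla f(x)$ and $\E\norm{g(x,z)-\nabla f(x)}^2\le\sigma^2$.
\item A fixed unknown set $\cB$ of at most $\delta n$ workers is Byzantine, and
the rest, $\cG$, are good. Here $\delta n$ is a positive integer and
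$\delta\le\delta_{\max}<1/2$.
\item The Byzantine workers know $f$, $g$, the protocol, and everything drawn or
computed so far, including the current messages of the good workers. They do
not know future random draws.
\end{itemize}
A protocol \emph{solves} the problem if, for every dimension, instance and
attack, the server outputs $\hat x$ with $\norm{\nabla f(\hat x)}^2\le\e$ with
probability at least $2/3$. An instance is \emph{mean-square smooth} if also
$\E\norm{g(x,z)-g(x',z)}^2\le L^2\norm{x-x'}^2$.
\end{definition}

\begin{definition}[$k$-secure protocol]\label{def:secure}
The server may send any message to any worker. Workers communicate only through
\emph{aggregations}, any number of which may occur between two rounds:
\begin{enumerate}
\item The server publishes a message length and a radius $\tau$.
\item Every worker uploads a vector of Euclidean norm at most $\tau$. A good
worker may compute it from its entire history.
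\item The server \emph{opens} the sum of the uploads in each of several disjoint
\emph{cohorts} $S\subseteq[n]$ of its choice, with $|S|\ge k$.
\end{enumerate}
The protocol is \emph{announced} if the cohorts are published in step 1. It is
\emph{sealed} if the server may choose them at any time after step 2.
\end{definition}

Throughout, we write
\[
 N:=L\Delta/\e,\qquad s:=\sigma^2/\e,\qquad \gamma:=\tfrac12-\delta_{\max},
\]
and assume that $N\ge2$ is an integer and $s>0$. Protocols know all these
parameters. The constants $c,C>0$, and those hidden in $\lesssim$ and
$O(\cdot)$, depend only on $\delta_{\max}$. With $n$ honest workers, minibatch
SGD takes $O(N+Ns/n)$ rounds.

\section{Related work}

\paragraph{Rates of robust optimization.}
The term \eqref{eq:khj} persists in later refinements of worker momentum
\cite{bucketing,allouah}. For almost surely bounded noise, tests on individual
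histories replace $\delta$ by $\delta^2$ \cite{alistarh,allenzhu}. The closest
lower bound is due to Shi et al.~\cite{shi}. It contains the term
\eqref{eq:khj}, but applies to linear span methods which see the workers through
a worst-case robust aggregator. In Theorem~\ref{thm:lower} the designer chooses
the messages, the cohorts and all processing. Attack-free leading terms have
been obtained by recomputing gradients on shared data \cite{gorbunov}, and by a
statistical identification stage in decentralized networks \cite{zhang}. Kane et
al.~\cite{kane} showed, for online mean estimation from individual reports, that
the \emph{total} error caused by a fixed set of attackers can be bounded. Our
sealed protocol proves a bound of this kind from sums alone.

\paragraph{Secure aggregation with attackers.}
Norm bounds on hidden uploads can be enforced cryptographically
\cite{prio,rofl,acorn}. Protocols based on pairwise masks \cite{bonawitz} are
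normally run with announced cohorts. When uploads are secret shared among
non-colluding servers \cite{prio}, the shares can be added over sets chosen
later, which gives the sealed model. Some defenses reveal more than sums, such
as pairwise distances \cite{he,so}. Others compare sums over random clusters
\cite{share}, use group testing \cite{fedgt}, or score workers by the rounds
they took part in \cite{pejo}. Bandit selection of clients from their individual
updates appears in \cite{wan}, and sampling projections after submission appears
in \cite{radar}. To our knowledge, none of these works determines the round
complexity or separates the two models of Definition~\ref{def:secure}.

\paragraph{Techniques.}
Our hard function is a variant of the randomly rotated chains of
\cite{carmon,arjevani}. The attack and its censoring argument are new. The
algorithms use centered clipping \cite{khj}, normalized steps \cite{mehta},
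momentum based variance reduction \cite{storm}, score function estimates
\cite{williams}, and a square parametrization of weights \cite{amid}. Training
each estimate against the next is the idea of temporal difference learning
\cite{sutton}. Randomly chosen geometric batch sizes were used against switching
attackers in \cite{dorfman}.

\section{Limits of announced cohorts}

An announced protocol need not be permutation invariant, so the lower bound of
\cite{khj} does not apply to it. Workers may write into separate coordinates,
resend old gradients or optimize locally, and the server may choose cohorts
adaptively. None of this improves the rate.

\begin{theorem}[Lower bound for announced protocols]\label{thm:lower}
Let $N\ge C$. Suppose that an announced $k$-secure protocol opens at most
$c\,e^{c\delta k}$ sums and solves the $\delta$-robust problem in $T$ rounds.
Then
\[
 T\gtrsim \frac{L\Delta}{\e}+\frac{\delta L\Delta\sigma^2}{\e^2}.
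\]
If it is only required to solve mean-square smooth instances, and
$N\ge C\sqrt s$, then
\[
 T\gtrsim \frac{L\Delta}{\e}+\frac{\delta L\Delta\sigma}{\e^{3/2}}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
In the first case, the function hides about $N$ directions which must be found
in order. A sample reveals the next one with probability about $1/s$. During
$c\delta s$ rounds, only a small multiple of $\delta n$ workers get ahead of the
server. The attackers compute what these workers would have uploaded without
their lucky samples. They then force each cohort sum to equal exactly
$1-\delta/2$ times the resulting fictitious sum. The shrinkage leaves them enough
room within the norm bound to do so, and the forced value does not depend on
who they are. A worker's lucky samples are released only when the server has
caught up with it. This keeps the server from assembling a cohort of lucky
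workers. The full proof is in Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}[The attackers stay hidden]
In the proof $\cB$ is random, and with probability $9/10$ the whole view of the
server equals a random variable independent of $\cB$. So once $\delta k$ is a
large multiple of the logarithm of the number of sums, no group test or
reputation rule on announced cohorts can locate these attackers.
\end{remark}

\section{Centered clipping is optimal for announced cohorts}

Given a center $v$ and a scale $r$, let $\tau=(1+\gamma)r$. In \emph{centered
clipping} \cite{khj}, a good worker holding $m_i$ uploads
$(m_i-v)\min(1,\tau/\norm{m_i-v})$. For every worker, good or not, let $y_i$ be
$v$ plus its upload. Opening the single cohort $[n]$ gives
\begin{equation}\label{eq:cc}\tag{\textsc{CC}}
 v^+=\frac1n\sum_{i=1}^n y_i .
\end{equation}
The momenta of good workers depend on each other through the iterates. We
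therefore need a guarantee which does not assume independence.

\begin{lemma}[One clipping step]\label{lem:cc}
There is $c_0\in(0,1]$, depending only on $\gamma$, with the following property.
Let $v$, $\mu$ and $(m_i)_{i\in\cG}$ be random vectors, and call $v$
\emph{accurate} if $\norm{v-\mu}\le r$.
\begin{enumerate}
\item[(i)] If $v$ is accurate, then $\norm{y_i-\mu}\le(2+\gamma)r$ for all $i$,
and for $i\in\cG$,
\[
 \norm{y_i-\mu}\le\norm{m_i-\mu},\qquad
 \norm{y_i-m_i}\le\norm{m_i-\mu}^2/(4\gamma r).
\]
\item[(ii)] Suppose that $\E\prod_{i\in S}\norm{m_i-\mu}^2\le(c_0r^2)^{|S|}$ for
all $S\subseteq\cG$. Then the probability that $v$ is accurate and
$\norm{v^+-\mu}>(1-\gamma)r$ is at most $e^{-n}$.
\end{enumerate}
\end{lemma}

We use this with $r=\sqrt\e/\delta$. Start from $x_1=0$, and let $m_{1,i}$
average $\lceil\delta s/c_0\rceil$ gradients at $x_1$. For $t\ge2$, let
$\bar g_{t,i}$ average $b=\lceil4\alpha\delta s/c_0\rceil$ fresh samples, and set
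\[
 m_{t,i}=\bar g_{t,i}(x_t)+(1-\alpha)\big(m_{t-1,i}-\bar g_{t,i}(x_{t-1})\big).
\]
We take $\alpha=1$ in general, and $\alpha=\min(1,s^{-1/2})$ for mean-square
smooth instances. The server obtains $\hat g_t$ from \eqref{eq:cc} centered at
$\hat g_{t-1}$, and updates
\begin{equation}\label{eq:step}
 x_{t+1}=x_t-\eta\,\hat g_t/\norm{\hat g_t},\qquad \eta=\gamma\sqrt\e/L,
\end{equation}
with $0/0=0$. It outputs a uniformly random one of $x_1,\dots,x_N$. The first
center comes from a short warm-up (Lemma~\ref{lem:warm}).

\begin{theorem}[Matching upper bound]\label{thm:upper}
Let $n\ge C\log N$. Run with target accuracy $c\e$, this announced $n$-secure
protocol opens $O(N)$ sums and solves the $\delta$-robust problem in
$O(N+\delta Ns)$ rounds. It solves mean-square smooth instances in
$O(N+\delta N\sqrt s+\delta s)$ rounds.
\end{theorem}

\begin{remark}[Effective number of workers]
For $\delta k\ge C\log N$, this matches both bounds of Theorem~\ref{thm:lower}.
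They are the attack-free rates of SGD and of variance reduced SGD with $1/\delta$
workers. The first upper bound is essentially that of \cite{khj}, here with a
single clipping step and any $\delta_{\max}<1/2$. The second improves their
leading term $\sqrt\delta\,N\sqrt s$.
\end{remark}

\section{Linear speedup with sealed cohorts}

The attack above is tailored to each cohort. When cohorts are drawn later, a
sum varies with its members, and the server can learn from this variation.

\subsection{Estimating and scoring from sums}\label{sec:score}

The server keeps a \emph{reputation} vector $a$ in
$\cA=\{a\in[0,1]^n:\sum_ia_i=(1-\delta)n\}$. Put $p_i=a_i^2/4$ and
$P=\sum_ip_i$. Suppose that clipped uploads around a center $v$ have been
collected, with $y_i$ defined as before.

\paragraph{Cohorts.}
Split $[n]$ uniformly at random into $\lfloor n/(1024k)\rfloor$ groups whose
sizes differ by at most one. For each worker, draw independent bits
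$\xi_i,\xi_i'$ with mean $p_i$. In each group, the workers with $(\xi_i,\xi_i')$
equal to $(1,0)$, $(0,1)$ and $(1,1)$ form three cohorts. The server aborts if a
cohort has fewer than $k$ members. Otherwise it opens all of them, which is
enough to compute everything below.

\paragraph{Estimate.}
The server estimates the $p$-weighted mean of the $y_i$ by
\begin{equation}\label{eq:est}
 \tilde v=v+\frac1P\sum_i\xi_i'(y_i-v),\qquad
 \hat g=\tilde v+\frac1P\sum_i\xi_i(y_i-\tilde v).
\end{equation}

\paragraph{Score.}
Given a reference vector $h$, let
\[
 A=\frac1P\sum_{i}\xi_i'(y_i-h),\qquad
 Z_R=\frac1P\sum_{i\in R}(\xi_i-\xi_i')(y_i-h)\quad\text{for each group }R.
\]
The score of worker $i\in R$ is
\begin{equation}\label{eq:score}
 \zeta_i\,\big(2\inp{A}{Z_R}+8\norm{Z_R}^2\big),\qquad
 \zeta_i=\frac{2(\xi_i-p_i)}{a_i(1-p_i)}\quad(\zeta_i=0\text{ if }a_i=0).
\end{equation}
In expectation, the first term charges a worker for pulling the estimate away
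from $h$, and the second for adding variance.

\subsection{A chain of references}

No trusted reference is available, and computing a safe one at each step would
lose the speedup. We instead use levels $0,\dots,J$ with growing batches and
shrinking radii. Level $0$ is cheap but easy to attack. At level $J$ the radius
is too small for the attackers to matter. Each level is scored against the next,
and deep levels are run rarely. Set $q=(1-\gamma)^{1/3}$ and
\[
 M=\max\Big\{1,\min\Big\{n,\,s,\,\sqrt{N/(\delta k)}\Big\}\Big\},\quad
 r_j=q^{3j}M\sqrt\e,\quad
 b_j=\Big\lceil\frac{q^{-4j}s}{c_0M}\Big\rceil,\quad
 \kappa=\frac{c\,n}{k\,r_0^2}.
\]
Let $J$ be the largest $j$ with $r_j\ge\sqrt\e$.

\begin{algorithm}[ht]
\caption{Learning from sealed sums}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{initialize:} $x\leftarrow0$, $a_i\leftarrow1-\delta$ for all $i$,
and $v_0$ by the warm-up with scale $r_0$
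\FOR{each step $t=1,\dots,N$}
\FOR{each level $j=0,1,\dots$}
\STATE run \eqref{eq:cc} with center $v_j$, scale $r_j$ and fresh minibatches of
size $b_j$ at $x$, to get $v_{j+1}$
\STATE collect a second such upload with fresh minibatches, and leave it unopened
\STATE if $j=J$, or otherwise with probability $1-q^5$, set $D\leftarrow j$ and
leave this loop
\ENDFOR
\STATE for $j\le D$, draw independent cohorts for the unopened upload and compute
$\hat g_j$ by \eqref{eq:est}
\STATE for $j<D$, let $G_j\in\R^n$ be the scores \eqref{eq:score} of level $j$
with $h=\hat g_{j+1}$
\STATE $a\leftarrow\mathrm{Proj}_{\cA}(a-\kappa G)$, where
$G=\sum_{j<D}q^{-5(j+1)}G_j$
\STATE update $x$ by \eqref{eq:step} using $\hat g_0$, and set $v_0\leftarrow v_1$
\ENDFOR
\STATE \textbf{output:} the query point of a uniformly random step
\end{algorithmic}
\end{algorithm}

\subsection{Rate of convergence}

\begin{theorem}[Linear speedup from sealed sums]\label{thm:sealed}
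Let $C\log(nN)\le k\le n/1024$. Run with target accuracy $c\e$,
Algorithm~\ref{alg} is a sealed $k$-secure protocol which solves the
$\delta$-robust problem within
\[
 T\lesssim\frac{L\Delta}{\e}+\frac{L\Delta\sigma^2}{n\e^2}
 +\frac{\sigma^2\sqrt{\delta kL\Delta}}{\e^{3/2}}\quad\text{rounds.}
\]
The workers keep no state, and every stochastic gradient enters at most one
opened sum.
\end{theorem}

\begin{proof}[Proof sketch]
Let $e_j$ be the error of the weighted mean at level $j$. Scoring level $j$ moves
$a$ towards the indicator of $\cG$ at a rate governed by
$\inp{e_j-e_{j+1}}{e_j}$. This can be negative, since the attackers also corrupt
the reference. However,
\[
 2\sum_{j<J}\inp{e_j-e_{j+1}}{e_j}
 =\norm{e_0}^2-\norm{e_J}^2+\sum_{j<J}\norm{e_j-e_{j+1}}^2,
\]
and $e_J$ is small. Whatever the attackers gain from a corrupt reference, they
lose when that reference is scored. Error at level $0$ is thus paid for by
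progress of $a$, whose total is bounded. The full proof is in
Appendix~\ref{app:sealed}.
\end{proof}

\begin{remark}[Separation]
The first two terms are the rate of attack-free SGD, and they dominate once
$N\ge\delta kn^2$. The third term falls below the announced lower bound
$\delta Ns$ much earlier, once $N\gg k/\delta$. For example, fix
$L,\Delta,\sigma,\delta$, and take $n\asymp\e^{-1/2}$ and $k\asymp\log^2(1/\e)$.
Every announced protocol with polynomially many sums needs $\Omega(\e^{-2})$
rounds, while Algorithm~\ref{alg} needs $O(\e^{-3/2}\log(1/\e))$.
\end{remark}

\section{Conclusion}
With announced cohorts, secure aggregation limits robust training to the speed
of $1/\delta$ honest workers, and centered clipping reaches this limit. Drawing
the cohorts after the upload removes the limit without making them smaller.
Our results are theoretical. They assume identically distributed data and an
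ideal aggregation primitive, and we have not optimized constants. We do not know
whether the last term of Theorem~\ref{thm:sealed} is necessary for protocols
which use each gradient once.

\newpage
\part*{Appendix}
\appendix

\section{Proof of Theorem~\ref{thm:lower} -- Limits of announced cohorts}
\label{app:lower}

Besides Chernoff bounds, we use Bernstein's inequality in Hilbert space
\cite{pinelis}. If $X_i$ are independent with mean zero, $\norm{X_i}\le\tau$ and
$\sum_i\E\norm{X_i}^2\le V$, then
\begin{equation}\label{eq:bernstein}
 \Pr\Big[\Big\lVert\sum_iX_i\Big\rVert\ge\lambda\Big]
 \le2\exp\Big(-\frac{\lambda^2}{2V+2\tau\lambda/3}\Big).
\end{equation}

\subsection{The hard instance}

Fix a smooth nondecreasing $\chi$ which is $0$ on $(-\infty,\frac14]$ and $1$ on
$[\frac12,\infty)$, and let $\psi(y)=\chi(y/2)$. Let $u_1,\dots,u_H$ be unit
vectors in $\R^{d_0}$. For $x=(x_1,\dots,x_H)\in(\R^{d_0})^H$, put $y_0=1$ and
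\[
 y_l=\frac{2\inp{u_l}{x_l}}{\sqrt{1+\norm{x_l}^2}},\qquad
 \phi_l=-\psi(y_{l-1})(2+y_l),\qquad
 \Theta_l=\prod_{j=l}^H\big(1-\chi(y_j)\big).
\]
With a coin $z\sim\mathrm{Bernoulli}(p)$, define
\[
 F(x)=\tfrac12\norm x^2+\sum_{l=1}^H\phi_l,\qquad
 g(x,z)=\nabla F(x)+\Big(\frac zp-1\Big)\sum_{l=1}^H\Theta_l\nabla\phi_l .
\]

\begin{lemma}[Chain]\label{lem:chain}
There are universal constants $C_1,c_1>0$ such that:
\begin{enumerate}
\item[(i)] $F$ is $C_1$-smooth and $F(0)-\inf F\le4H$.
\item[(ii)] $g$ is unbiased, has variance at most $C_1(1-p)/p$, and is
mean-square smooth with constant $C_1/\sqrt p$.
\item[(iii)] If $y_H(x)\le\frac14$, then $\norm{\nabla F(x)}\ge c_1$.
\item[(iv)] For each $m\ge0$ there is a map $g_m(x,z)$, involving only those $u_l$
with $l\le m+z$, which equals $g(x,z)$ whenever $y_l(x)\le\frac14$ for all $l>m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each $y_l$ lies in $(-2,2)$ and has bounded gradient and Hessian, uniformly
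in $d_0$. So $\phi_l\in[-4,0]$ also has bounded gradient and Hessian, and it
involves only two adjacent blocks. Both claims follow.

(ii) The term $\Theta_l\nabla\phi_l$ and its Jacobian vanish unless
$y_{l-1}>\frac12$ and $y_j<\frac12$ for all $j\ge l$. At each $x$, at most one $l$
qualifies. Since $\chi\ge0$, we have $(\chi')^2\le2\norm{\chi''}_\infty\chi$, and
hence
\[
 \norm{\nabla\Theta_l}^2\lesssim
 \sum_{j\ge l}\chi(y_j)\prod_{j'\ge l,\,j'\ne j}\big(1-\chi(y_{j'})\big)\le1 .
\]
Thus $\sum_l\Theta_l\nabla\phi_l$ is bounded and Lipschitz with universal
constants. It remains to note that $z/p-1$ has mean zero and variance $(1-p)/p$.

(iii) Let $l$ be the first index with $y_l<1$. Then $\psi(y_{l-1})=1$, and block
$l$ of $\nabla F$ equals $x_l-\beta\nabla y_l$ for some
$\beta\in[1,1+4\norm{\psi'}_\infty]$. The gradient $\nabla y_l$ is a positive
multiple of $u_l$ plus a multiple of $x_l$. So the block can vanish only if
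$x_l=tu_l$ with $t=2\beta(1+t^2)^{-3/2}$. This forces $t>1/\sqrt3$, that is,
$y_l>1$. After a rotation, $u_l$ is fixed and $x_l$ lies in a fixed plane. There,
the norm of the block is continuous in $(x_l,\beta)$, tends to infinity with
$\norm{x_l}$, and has no zero on the closed set $\{y_l\le1\}$. Its minimum on
this set is a universal positive constant.

(iv) For $m\ge H$ take $g_m=g$. For $m<H$ take
\[
 g_m(x,z)=x+\sum_{l\le m}\Big(1+\Big(\frac zp-1\Big)
 \prod_{j=l}^m\big(1-\chi(y_j)\big)\Big)\nabla\phi_l+\frac zp\nabla\phi_{m+1}.
\]
If $y_l\le\frac14$ for all $l>m$, then $\chi(y_l)=0$ for $l>m$ and
$\nabla\phi_l=0$ for $l>m+1$. Hence $g_m=g$.
\end{proof}

\subsection{Censoring lucky samples}

Let $\theta=\delta/2$. Call a pair $(p,T_0)$, with $T_0$ a positive integer,
\emph{admissible} if $pT_0\le\theta/100$ or $p=T_0=1$. We let the server learn one
direction every $T_0$ rounds. For a sequence of coins $w=(w_1,\dots,w_t)$, define
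\[
 Q_0=0,\qquad Q_j=\max\big\{Q_{j-1}+w_j-\mathbf 1\{T_0\text{ divides }j\},\,0\big\},
 \qquad \lambda_j=\lfloor j/T_0\rfloor+Q_j .
\]
Equivalently, $\lambda_j=\max\{\lambda_{j-1}+w_j,\lfloor j/T_0\rfloor\}$. This will
bound the number of directions known to a worker with coins $w$.

The worker is \emph{ahead} at time $t$ if $Q_t>0$. Let $t'\le t$ be the last time
with $Q_{t'}=0$. The \emph{censored} sequence $w^{(t)}$ keeps $w_1,\dots,w_{t'}$
and replaces the later coins by zeros. It has $\lambda_t=\lfloor t/T_0\rfloor$,
and it equals $w$ if the worker is not ahead. For $j\le t$, censoring its first
$j$ coins gives $w^{(j)}$. So $w^{(t)}$ determines all earlier censored sequences.

\begin{lemma}[Censoring hides who is ahead]\label{lem:censor}
For an admissible pair and i.i.d.\ $\mathrm{Bernoulli}(p)$ coins,
$\Pr[Q_t>0\mid w^{(t)}]\le\theta/16$.
\end{lemma}

\begin{proof}
If $T_0=1$, then $Q_t=0$ always. Otherwise fix a value $\tilde w$ of $w^{(t)}$. One
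sequence censored to $\tilde w$ is $\tilde w$ itself. Any other arises by turning
$h\ge1$ zeros into ones inside an interval $(t',t]$ on which $Q>0$. For it,
$Q_t$ equals $h$ minus the number of multiples of $T_0$ in $(t',t]$. Since
$Q_t>0$, we get $t-t'<hT_0$. There are therefore at most
$\binom{hT_0}{h}\le(eT_0)^h$ such sequences. Each is $(p/(1-p))^h\le(2p)^h$ times
as likely as $\tilde w$. The conditional probability is at most
$\sum_{h\ge1}(2epT_0)^h\le\theta/16$.
\end{proof}

\subsection{The attack}

\begin{lemma}\label{lem:attack}
Let $(p,T_0)$ be admissible and $T<HT_0$. For every announced $k$-secure protocol
with $T$ rounds and at most $ce^{c\delta k}$ sums, there are $d_0$, vectors $u_l$
and an attack such that $\norm{\nabla F(\hat x)}\ge c_1$ with probability at least
$9/10$.
\end{lemma}

\begin{proof}
Draw the $u_l$ independently and uniformly from the sphere. Put each worker in
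$\cB$ independently with probability $\theta$. Every worker has a coin for each
round and a private random seed for each operation, and the attackers simulate
their own. We may assume that the worker program returns a valid upload on every
input. Time $t$ refers to the aggregations between rounds $t$ and $t+1$.

\emph{An ideal experiment.} To \emph{replay} worker $i$ with coins $w$, run its
program with its seeds and the messages that the server has sent to it. Answer a
query $x$ in round $j$ by $g_{\lambda_{j-1}}(x,w_j)$, where $\lambda$ is computed
from $w$. In an aggregation at time $t$, let $m_i$ be the upload of the replay
with the true coins. Let $\tilde m_i$ be the upload of the replay with the coins
censored at time $t$. In the ideal experiment, the server receives
\[
 (1-\theta)\sum_{i\in S}\tilde m_i
\]
for each cohort $S$. This experiment does not involve $\cB$.

\emph{The ideal server is slow.} Fix all coins and seeds. We claim that the view
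of the server through time $t$ involves only the $u_l$ with
$l\le\lfloor t/T_0\rfloor$, and that a replay through time $t$ involves only those
with $l\le\lambda_t$. This follows by induction over the operations. An answer in
round $j$ involves indices up to $\lambda_{j-1}+w_j\le\lambda_j$, by
Lemma~\ref{lem:chain}(iv). A message of the server at time $j$ involves indices
up to $\lfloor j/T_0\rfloor\le\lambda_j$. Finally, the server hears only from
censored replays, for which $\lambda_t=\lfloor t/T_0\rfloor$.

If $x$ is independent of $u_l$, then $\Pr[y_l(x)>\frac14]\le64/d_0$ by Chebyshev's
inequality. So, except with probability $64H(2nT+1)/d_0$, two things hold. First,
the output has $y_H(\hat x)\le\frac14$, because $\lfloor T/T_0\rfloor<H$. Second,
all answers in the replays with the true coins agree with $g$.

\emph{The attackers can force the ideal sums.} In a cohort $S$, their uploads
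must add up to
\[
 U_S=(1-\theta)\sum_{i\in S}\tilde m_i-\sum_{i\in S\setminus\cB}m_i
 =\sum_{i\in S}\big(\mathbf 1\{i\in\cB\}-\theta\big)\tilde m_i
 +\sum_{i\in S\setminus\cB}(\tilde m_i-m_i).
\]
They can compute $U_S$, because $S$ is announced. Each uploads $U_S/|S\cap\cB|$ if
this is valid, and zero otherwise. Cohorts are disjoint, so these instructions do
not conflict. Since $\tilde m_i=m_i$ for workers who are not ahead, we have
$\norm{U_S}\le\tau\theta|S|/2\le\tau|S\cap\cB|$ provided that
\begin{enumerate}
\item[(a)] $|S\cap\cB|\ge\theta|S|/2$,
\item[(b)] $\norm{\sum_{i\in S}(\mathbf 1\{i\in\cB\}-\theta)\tilde m_i}\le\tau\theta|S|/4$, and
\item[(c)] at most $\theta|S|/8$ members of $S$ are ahead.
\end{enumerate}
We check these in the ideal experiment. As $\cB$ is independent of it, Chernoff's
bound and \eqref{eq:bernstein} show that (a) or (b) fails for a given cohort with
probability at most $3e^{-c'\delta k}$, for a universal $c'>0$. For (c), fix $t$,
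and condition on the $u_l$, all seeds, and all coin sequences censored at time
$t$. This determines the cohorts opened at time $t$. The events of being ahead
remain independent across workers, and each has probability at most $\theta/16$
by Lemma~\ref{lem:censor}. So (c) fails for each of these cohorts with conditional
probability at most $e^{-c'\delta k}$. Summing over $t$, the expected number of
cohorts violating a condition is at most $4e^{-c'\delta k}\cdot ce^{c\delta k}\le4c$,
if $c\le c'$.

\emph{Conclusion.} We may assume $ce^{c\delta k}\ge1$, since otherwise no sum is
opened and no attackers are needed. Then $\Pr[|\cB|>\delta n]\le e^{-c'\delta n}\le c$.
Take $c$ small and $d_0$ large, so that all exceptional events together have
probability at most $1/10$. Outside them, induction over the operations shows
that the real execution coincides with the ideal one. Then
$\norm{\nabla F(\hat x)}\ge c_1$ by Lemma~\ref{lem:chain}(iii). Averaging gives
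fixed vectors $u_l$ and a fixed $\cB$ with $|\cB|\le\delta n$ for which this has
probability at least $9/10$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Let $\Lambda=C_1$ in the general case and $\Lambda=C_1/\sqrt p$ in the mean-square
smooth case. Put $f(x)=(L\rho^2/\Lambda)F(x/\rho)$, where
$L\rho/\Lambda=2\sqrt\e/c_1$, and scale $g$ accordingly. The smoothness
requirement holds, and $\norm{\nabla F}\ge c_1$ becomes $\norm{\nabla f}^2\ge4\e$.
The initial gap is at most $\Delta$ for $H=\lfloor c_1^2N/(16\Lambda)\rfloor$. The
variance is at most $\sigma^2$ if $p=1$, or if $p=p_0:=4C_1/(c_1^2s)\le1$.
Lemma~\ref{lem:attack} gives $T\ge HT_0$.

The pair $p=T_0=1$ yields $T\gtrsim N$. If $p_0>\theta/100$, then $\delta s$ and
$\delta\sqrt s$ are $O(1)$ and we are done. Otherwise take $p=p_0$ and
$T_0=\lfloor\theta/(100p_0)\rfloor\gtrsim\delta s$. Our assumptions on $N$ give
$H\gtrsim N$ in the general case and $H\gtrsim N/\sqrt s$ in the mean-square smooth
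case. Hence $T\gtrsim\delta Ns$ and $T\gtrsim\delta N\sqrt s$, respectively. \qed

\section{Proof of Theorem~\ref{thm:upper} -- Optimality of centered clipping}

We first prove Lemma~\ref{lem:cc} and two further lemmas shared by both protocols.

\begin{proof}[Proof of Lemma~\ref{lem:cc}]
(i) The first claim is the triangle inequality. A good $y_i$ is the projection of
$m_i$ onto a ball which contains the ball of radius $\gamma r$ around $\mu$. So
$\norm{y_i-\mu}\le\norm{m_i-\mu}$, and
$\norm{y_i-m_i}\le(\norm{m_i-\mu}-\gamma r)_+\le\norm{m_i-\mu}^2/(4\gamma r)$.

(ii) Call a good worker far if $\norm{m_i-\mu}>\gamma r/4$. By Markov's inequality
and a union bound over sets, at least $\gamma n/12$ workers are far with
probability at most $2^n(16c_0/\gamma^2)^{\gamma n/12}$. This is at most $e^{-n}$
for small $c_0$. Otherwise, if $v$ is accurate, part (i) gives
\[
 \norm{v^+-\mu}\le\delta(2+\gamma)r+\frac{\gamma}{12}\cdot3r+\frac{\gamma r}4
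 \le(1-\gamma)r,
\]
because $\delta(2+\gamma)\le(\frac12-\gamma)(2+\gamma)\le1-\frac32\gamma$.
\end{proof}

\begin{lemma}[Warm-up]\label{lem:warm}
Let $r\ge\sqrt\e$. With $O(\log N)$ sums over $[n]$ and $O(\log N+\sigma^2/r^2)$
rounds, the server finds $v$ with $\norm{v-\nabla f(0)}\le r$, except with
probability $O(e^{-n}\log N)$.
\end{lemma}

\begin{proof}
By smoothness, $\norm{\nabla f(0)}\le r':=\sqrt{2L\Delta}$. Start from $v=0$. While
$r'>r$, apply \eqref{eq:cc} with scale $r'$ and fresh minibatches of size
$\lceil\sigma^2/(c_0r'^2)\rceil$, and multiply $r'$ by $1-\gamma$.
Lemma~\ref{lem:cc}(ii) applies each time. Up to rounding, the batch sizes form a
geometric series.
\end{proof}

\begin{lemma}[Descent bound, after \cite{mehta}]\label{lem:descent}
For any vectors $\hat g_t$, the updates \eqref{eq:step} satisfy
\[
 \frac1N\sum_{t=1}^N\norm{\nabla f(x_t)}\lesssim
 \sqrt\e+\frac1N\sum_{t=1}^N\norm{\hat g_t-\nabla f(x_t)} .
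\]
\end{lemma}

\begin{proof}
For any $\mu$, we have $\inp{\mu}{\hat g/\norm{\hat g}}\ge\norm\mu-2\norm{\hat g-\mu}$.
Smoothness then gives
\[
 f(x_{t+1})\le f(x_t)-\eta\norm{\nabla f(x_t)}
 +2\eta\norm{\hat g_t-\nabla f(x_t)}+L\eta^2/2 .
\]
Sum over $t$, and use $\Delta/(\eta N)=\sqrt\e/\gamma$ and $L\eta=\gamma\sqrt\e$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:upper}.}
Let $\mu_t=\nabla f(x_t)$, $e_{t,i}=m_{t,i}-\mu_t$ and
$\varrho^2=c_0\e/\delta\le c_0r^2$. For good workers, the $e_{1,i}$ are independent
and centered, with variance at most $\varrho^2$. For $t\ge2$,
\[
 e_{t,i}-(1-\alpha)e_{t-1,i}=\alpha\big(\bar g_{t,i}(x_t)-\mu_t\big)
 +(1-\alpha)\big(\bar g_{t,i}(x_t)-\bar g_{t,i}(x_{t-1})-\mu_t+\mu_{t-1}\big).
\]
Given the past, these increments are independent across good workers and have
mean zero. For either choice of $\alpha$, their variance is at most
$2\e(\alpha^2s+(1-\alpha)^2)/b\le4\e\alpha^2s/b\le\alpha\varrho^2$. So the errors of
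distinct good workers are uncorrelated, and for all $S\subseteq\cG$,
\[
 \E\prod_{i\in S}\norm{e_{t,i}}^2\le
 \E\prod_{i\in S}\big((1-\alpha)\norm{e_{t-1,i}}^2+\alpha\varrho^2\big)
 \le\varrho^{2|S|}.
\]
The last step expands the product and uses induction on $t$. Thus
Lemma~\ref{lem:cc}(ii) applies at every step. Since
$\norm{\mu_{t+1}-\mu_t}\le L\eta\le\gamma r$, all centers are accurate except with
probability $O(Ne^{-n})$. When they are, Lemma~\ref{lem:cc}(i) gives
\[
 \norm{\hat g_t-\mu_t}\le3\delta r+\Big\lVert\frac1n\sum_{i\in\cG}e_{t,i}\Big\rVert
 +\frac1n\sum_{i\in\cG}\frac{\norm{e_{t,i}}^2}{4\gamma r}.
\]
The right side has mean at most
$3\sqrt\e+\varrho/\sqrt n+\varrho^2/(4\gamma r)\lesssim\sqrt\e$, as $\delta n\ge1$. By
Lemma~\ref{lem:descent} and Markov's inequality, $\norm{\nabla f(\hat x)}^2\le C\e$
with probability at least $2/3$. The number of rounds is
$O(\delta s+N+\alpha\delta Ns)$. Replacing $\e$ by $\e/C$ finishes the proof. \qed

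\section{Proof of Theorem~\ref{thm:sealed} -- Linear speedup from sealed sums}
\label{app:sealed}

We analyze the run in which the server never aborts, and bound the probability
of an abort at the end. Enlarge $\cB$ so that $|\cB|=\delta n$. The indicator
vector $a^\star$ of $\cG$ then lies in $\cA$.

\subsection{A single step}

Fix a step, and let $\mu=\nabla f(x)$. Put
\[
 p_i^\star=a_ia_i^\star/4,\qquad P^\star=\sum_ip_i^\star,\qquad\omega=P^\star/P .
\]
For $a\in\cA$, we have $(1-\delta)^2n\le4P\le(1-\delta)n$ and
$(1-2\delta)n\le4P^\star\le(1-\delta)n$. Hence
\begin{equation}\label{eq:omega}
 n/16\le P\le n/4,\qquad P^\star\ge\gamma n/2,\qquad 2\gamma\le\omega\le2-2\gamma .
\end{equation}
Also $J\le\gamma^{-1}\log n$, and the assumption on $k$ makes $n$ larger than any
given constant. So we may assume that $P\ge32$ and $64J^2/P\le\gamma/2$.

\paragraph{Completing the step.}
Level $j$ is generated knowing only that $D\ge j$. We may therefore generate all
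levels $0,\dots,J$ as if the loop always continued, and draw $D$ independently,
with $\Pr[D\ge j]=q^{5j}$. The levels beyond $D$ serve only the analysis. We draw
cohorts for them too, so that $\hat g_j$ is defined for $j\le J$ and $G_j$ for
$j<J$. Let $\E_c$ be the expectation over $D$ and the cohorts, given the past and
all uploads of the completed step. Because the protocol is sealed, the cohorts
of different levels are independent under $\E_c$ and have the law of
Section~\ref{sec:score}. In particular, $\E_cG=\sum_{j<J}\E_cG_j$.

For the second upload $(y_{j,i})_i$ of level $j$, with $\tau_j=(1+\gamma)r_j$, define
\begin{align*}
 \bar y_j&=\frac1P\sum_ip_iy_{j,i},\qquad e_j=\bar y_j-\mu,
 &V_j&=\frac1{P^2}\sum_ip_i\norm{y_{j,i}-\bar y_j}^2,\\
 w_j&=\frac1{P^\star}\sum_ip_i^\star(y_{j,i}-\mu),
 &W_j&=\norm{w_j}^2+\frac1{P^2}\sum_ip_i^\star\norm{y_{j,i}-\mu}^2+\frac{\tau_j^2}{P^2}.
\end{align*}
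Only good workers enter $w_j$ and $W_j$. Finally, let
\[
 X=\norm{e_0}^2+\sum_{j<J}\norm{e_j-e_{j+1}}^2+\sum_{j\le J}V_j,\qquad
 Y=\norm{e_J}^2+V_J+\sum_{j\le J}W_j .
\]
The attackers can make $X$ large, while $Y$ will be of order $\e$. The next three
lemmas hold for arbitrary valid uploads.

\begin{lemma}[Estimation error]\label{lem:est}
We have $\E_c\hat g_j=\bar y_j$ and $\E_c\norm{\hat g_j-\bar y_j}^2\le V_j+W_j$.
Moreover, $\norm{\hat g_j-v_j}\lesssim r_j$ always.
\end{lemma}

\begin{proof}
Given $\xi'$, the estimate \eqref{eq:est} has mean $\bar y_j$ and variance at most
\[
 P^{-2}\sum_ip_i\norm{y_{j,i}-\tilde v}^2=V_j+\norm{\tilde v-\bar y_j}^2/P .
\]
The vector $\tilde v$ has mean $\bar y_j$ and variance at most $\tau_j^2/P$. The last
claim follows from $n/P\le16$.
\end{proof}

\begin{lemma}[Progress of the reputations]\label{lem:drift}
$\inp{\E_cG}{a-a^\star}\ge\gamma X-CY$.
\end{lemma}

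\begin{proof}
Fix $j<J$. Condition on the groups of level $j$ and on $h=\hat g_{j+1}$, which are
independent of the bits of level $j$. Write $z_i=y_{j,i}-h$, $d=\bar y_j-h$ and
$\ell_R=2\inp A{Z_R}+8\norm{Z_R}^2$. The vector $A$ has mean $d$ and is independent
of $\xi$. For $i\in R$, we have $\E[Z_R\mid\xi_i=0]=-p_iz_i/P$. Therefore
\[
 \E[\zeta_i\ell_R]=\frac{a_i}2\big(\E[\ell_R\mid\xi_i=1]-\E[\ell_R\mid\xi_i=0]\big)
 =\frac{a_i}2\Big(\frac{2\inp d{z_i}}P+\frac{8(1-2p_i)\norm{z_i}^2}{P^2}\Big).
\]
Since $a_i(a_i-a_i^\star)=4(p_i-p_i^\star)$, this gives
\[
 \tfrac12\inp{\E G_j}{a-a^\star}=
 \underbrace{\frac2P\sum_i(p_i-p_i^\star)\inp d{z_i}}_{\mathcal T_1}
 +\underbrace{\frac8{P^2}\sum_i(p_i-p_i^\star)(1-2p_i)\norm{z_i}^2}_{\mathcal T_2}.
\]
Using $h-\mu=e_j-d$, we find $P^{-1}\sum_i(p_i-p_i^\star)z_i=(1-\omega)d+\omega(e_j-w_j)$
and $2\inp d{e_j}=\norm d^2+\norm{e_j}^2-\norm{h-\mu}^2$. Hence
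\[
 \mathcal T_1=(2-\omega)\norm d^2+\omega\big(\norm{e_j}^2-\norm{h-\mu}^2\big)
 -2\omega\inp d{w_j}.
\]
As $p_i\le\frac14$, we have $(p_i-p_i^\star)(1-2p_i)\ge p_i/2-p_i^\star$. Also
$P^{-2}\sum_ip_i\norm{z_i}^2=V_j+\norm d^2/P$, and
$\norm{z_i}^2\le2\norm{y_{j,i}-\mu}^2+2\norm{h-\mu}^2$. With $\omega\le2$, these give
\[
 \mathcal T_2\ge4V_j-16W_j-\frac{32}P\norm{h-\mu}^2 .
\]

Now average over $h$. By Lemma~\ref{lem:est}, it has mean $\mu+e_{j+1}$ and variance
at most $V_{j+1}+W_{j+1}$. This variance enters with coefficient
$2-2\omega-32/P\ge-3$. Use $2-\omega\ge2\gamma$ from \eqref{eq:omega}, and
$2\omega\inp{e_j-e_{j+1}}{w_j}\le\gamma\norm{e_j-e_{j+1}}^2+4W_j/\gamma$. We obtain
\begin{align*}
 \tfrac12\inp{\E_cG_j}{a-a^\star}\ge{}&\gamma\norm{e_j-e_{j+1}}^2
 +\omega\big(\norm{e_j}^2-\norm{e_{j+1}}^2\big)+4V_j-3V_{j+1}\\
 &-\frac{32}P\norm{e_{j+1}}^2-C(W_j+W_{j+1}).
\end{align*}
Sum over $j<J$. The number $\omega$ is the same at all levels, so the second term
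telescopes to at least $2\gamma\norm{e_0}^2-2\norm{e_J}^2$. The terms in $V$ add up to
at least $\sum_{j\le J}V_j-4V_J$. By Cauchy--Schwarz,
\[
 \frac{32}P\sum_{j=1}^J\norm{e_j}^2\le\frac{64J}P\norm{e_J}^2
 +\frac{64J^2}P\sum_{j<J}\norm{e_j-e_{j+1}}^2,
\]
and both coefficients are at most $\gamma/2$. The total is at least
$\frac\gamma2X-CY$.
\end{proof}

\begin{lemma}[Second moment of the scores]\label{lem:second}
$\E_c\norm G^2\lesssim(kr_0^2/n)(X+Y)$.
\end{lemma}

\begin{proof}
Keep the notation and conditioning of the previous proof. By
Lemma~\ref{lem:est} and $\norm{v_{j+1}-v_j}\le\tau_j$, we have
$\norm{z_i}/P\lesssim r_j/n$. For independent centered vectors of norm at most $\beta$
and total variance $V$, expanding the fourth power shows that their sum has
fourth moment at most $3V^2+\beta^2V$. Apply this to $A-d$, and to $Z_R$ without
its $i$th term. Groups have $O(k)$ members. So, with $B=\norm d^2+V_j+r_j^2/n^2$,
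\[
 \big(\E\norm A^4\big)^{1/2}\lesssim B,\qquad
 \big(\E[\norm{Z_R}^4\mid\xi_i]\big)^{1/2}\lesssim\min\{B,\;kr_j^2/n^2\}.
\]
Since $A$ is independent of $\xi_i$, Cauchy--Schwarz gives
$\E[\ell_R^2\mid\xi_i]\lesssim Bkr_j^2/n^2$. Moreover, $\E\zeta_i^2\le1/(1-p_i)\le4/3$,
however small $a_i$ is. By Lemma~\ref{lem:est}, $\E_cB\le X+Y$. Summing over $i$
gives $\E_c\norm{G_j}^2\lesssim(kr_j^2/n)(X+Y)$. Finally, by Minkowski's inequality
and $r_j=q^{3j}r_0$,
\[
 \big(\E_c\norm G^2\big)^{1/2}\le\sum_{j<J}q^{-5(j+1)/2}\big(\E_c\norm{G_j}^2\big)^{1/2}
 \lesssim\Big(\frac{kr_0^2}n(X+Y)\Big)^{1/2}\sum_{j\ge0}q^{j/2}.\qedhere
\]
\end{proof}

\subsection{Putting it together}

We now index by the step $t$. Let $I_t$ indicate that every center $v_j$, $j\le J$,
in the completed steps $1,\dots,t$ is within $r_j$ of the gradient at its step.
Then $I_t\le I_{t-1}$, and $I_t$ is determined by the variables on which $\E_c$
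conditions.

\begin{lemma}[Contribution of the good workers]\label{lem:honest}
$\Pr[I_N=0]\lesssim N(J+1)e^{-n}$ and $\E[I_tY_t]\lesssim\e$.
\end{lemma}

\begin{proof}
Let $\beta_j=q^j\sqrt\e$. For $j\le J$, our parameters satisfy
$r_j/n\le\beta_j\le r_j$ and $\sigma^2/b_j\le c_0r_j\beta_j$. Fresh minibatches are
independent given the past, so Lemma~\ref{lem:cc}(ii) applies to each use of
\eqref{eq:cc}. It passes accuracy from $v_j$ to $v_{j+1}$, since
$r_{j+1}=(1-\gamma)r_j$. Accuracy passes from $v_1$ to the next $v_0$ because
$r_1+L\eta\le r_0$. Lemma~\ref{lem:warm} and a union bound give the first claim.

Condition on the history before the second upload of level $j$, with $v_j$
accurate. The weights $p_i^\star$ are then fixed, and the good $y_{j,i}$ are
independent. By Lemma~\ref{lem:cc}(i), they satisfy
$\norm{\E y_{j,i}-\mu}\le\beta_j/(4\gamma)$ and $\E\norm{y_{j,i}-\mu}^2\le r_j\beta_j$.
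With \eqref{eq:omega}, this gives
\[
 \E[I_tW_j]\lesssim\beta_j^2+r_j\beta_j/n+r_j^2/n^2\lesssim q^{2j}\e,
\]
which sums to $O(\e)$. If $I_t=1$, then all $y_{J,i}$ lie within $3r_J\le6\sqrt\e$ of
$\mu$. So $\norm{e_J}^2+V_J\lesssim\e$ as well.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:sealed}.}
Projection onto $\cA$ does not increase the distance to $a^\star$. If the constant
in $\kappa$ is small enough, Lemmas~\ref{lem:drift} and~\ref{lem:second} give
\begin{align*}
 \E_c\norm{a^{t+1}-a^\star}^2
 &\le\norm{a^t-a^\star}^2-2\kappa\inp{\E_cG}{a^t-a^\star}+\kappa^2\E_c\norm G^2\\
 &\le\norm{a^t-a^\star}^2-\kappa\gamma X_t+C\kappa Y_t .
\end{align*}
Multiply by $I_t$, take expectations and sum over $t$. Since
$\norm{a^1-a^\star}^2=\delta(1-\delta)n$, Lemma~\ref{lem:honest} yields
\[
 \sum_{t=1}^N\E[I_tX_t]\lesssim\frac{\delta n}\kappa+N\e\lesssim(\delta kM^2+N)\e .
\]
If $M>1$, then $\delta kM^2\le N$. If $M=1$, then $J=0$ and $X_t\le Y_t$. In both
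cases the left side is $O(N\e)$. By Lemma~\ref{lem:est}, the estimate used in step
$t$ has $\E_c\norm{\hat g_0-\mu}^2\le X_t+Y_t$. Jensen's inequality and
Lemma~\ref{lem:descent} now give $\E[I_N\norm{\nabla f(\hat x)}]\lesssim\sqrt\e$.

Next we bound the probability of an abort. Each of the three bit patterns is
held by at least $\sum_ip_i^2\ge n/256$ workers in expectation. So it is held by at
least $n/512$ workers, except with probability $e^{-cn}$. Each group is a uniformly
random set of at least $1024k$ workers, and then contains at least $2k$ holders in
expectation. Chernoff's bound remains valid for sampling without replacement
\cite{hoeffding}, so the group contains fewer than $k$ with probability at most
$e^{-k/4}$. At most $nN(J+1)$ random cohorts are drawn. Since $k\ge C\log(nN)$, an
abort or the event $I_N=0$ occurs with probability at most $1/10$.

Including the warm-up, the expected number of rounds is at most
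\[
 O(\log N+s/M^2)+2N\sum_{j\le J}q^{5j}b_j\lesssim N+\frac{Ns}M
 \lesssim N+\frac{Ns}n+s\sqrt{\delta kN}.
\]
Stop the protocol after ten times this many rounds. By Markov's inequality,
applied to the running time and to $I_N\norm{\nabla f(\hat x)}$, it finishes with
$\norm{\nabla f(\hat x)}^2\le C\e$ with probability at least $7/10$. Replacing $\e$ by
$\e/C$ gives the stated rate. Every upload uses fresh samples and lies in at most
one cohort, which proves the last claim. \qed

\end{document}
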